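# Every Nonconstant Continuous Width Rule Breaks the Solvability of Multivariate Gaussian and Multiquadric Interpolation

Claude

*Autonomous unpublished manuscript*

Park and Sandberg proved that one smoothing factor, shared by all kernel nodes, is enough for universal approximation by radial-basis-function (RBF) networks. With a shared factor, the usual kernels also interpolate arbitrary data at arbitrary distinct points. Factors that vary from node to node have been used for more than three decades without a comparable guarantee.

We prove that for the standard analytic kernels, in dimension at least two, no such guarantee exists. If the smoothing factor is any nonconstant continuous function of the centroid on a connected open set, then some interpolation matrix is singular, however small or slow the variation. This holds for gaussians, multiquadrics, and all other analytic Euclidean radial kernels of positive definite or multiquadric type. It fails for Matérn kernels and in dimension one. If instead each node may use either of two given factors, then in dimension at least two singular matrices occur for every continuous Euclidean radial kernel that is nonzero at the origin.

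## 1 Introduction

An RBF network with $r$ inputs and one output computes

$$\Phi(x)=\sum_{p=1}^m w_p\, g\!\left(\frac{|x-z_p|}{\sigma_p}\right) \tag{1.1}$$

where $g$ is the activation function, $|\cdot|$ is the Euclidean norm, the $z_p\in\mathbb R^r$ are the centroids, and the $\sigma_p>0$ are the smoothing factors, or widths. One wants to know whether a family of such networks is rich enough, and whether its weights can be found from data.

Park and Sandberg (1991) answered the first question for the family in which all $\sigma_p$ are equal. In explaining why this family matters, they pointed to the second. When the centroids are placed at the data points (Broomhead and Lowe 1988), the weights solve a linear system with matrix

$$A=\left[g\!\left(\frac{|z_n-z_p|}{\sigma_p}\right)\right]_{n,p=1}^m \tag{1.2}$$

For equal widths and the usual activation functions, $A$ is nonsingular for every set of distinct points (Schoenberg 1938; Micchelli 1986). As Park and Sandberg observed, the hidden layer then makes every labeled sample linearly separable.

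Unequal widths often give better accuracy, and they are common both in learning and in numerical analysis (Moody and Darken 1989; Kansa and Carlson 1992; Fornberg and Zuev 2007). The matrix 1.2 is then not symmetric, and the classical proofs of nonsingularity no longer apply. One might hope to recover the guarantee by letting the widths vary gently enough, or by choosing the kernel well.

We study two ways of varying the widths. In the first, $\sigma_p=\sigma(z_p)$ for a fixed positive continuous function $\sigma$, which we call a *width rule*. Our main result, Theorem 1, states that for the standard analytic kernels on a connected open set in dimension $r\ge2$, only constant rules make interpolation always solvable. In the second, each node may take either of two prescribed widths. Theorem 2 treats this case for arbitrary continuous activation functions, again with $r\geq 2$: solvability on a ball forces the two kinds of node to be proportional there. Theorem 3 shows that some kernels of finite smoothness do admit nonconstant width rules, so the two questions have different answers.

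Section 2 contains the statements and proofs. Section 3 compares them with earlier work and describes their limits.

## 2 Main Results

For a width rule $\sigma$ and a finite set $Z=\{z_1,\dots,z_m\}$, let $A_\sigma(Z)$ be the matrix 1.2 with $\sigma_p=\sigma(z_p)$. Its determinant does not depend on the ordering of $Z$.

We call a continuous $g:[0,\infty)\to\mathbb R$ *admissible* if $g(0)>0$ and one of the following holds.

- **(P)** For all distinct points in $\mathbb R^r$, the matrix $[g(|z_n-z_p|)]$ is positive definite.
- **(M)** For all distinct points in $\mathbb R^r$, this matrix is negative definite on the vectors whose entries sum to zero.

We call $g$ *analytic* if $x\mapsto g(|x|)$ is real analytic near the origin. The gaussian $e^{-t^2}$ and the functions $(1+t^2)^\beta$ with $\beta<1$, $\beta\neq0$, are admissible and analytic (Micchelli 1986).

Put $\eta=1$ in case (P) and $\eta=-1$ in case (M). In case (M) the matrix has at least $m-1$ negative eigenvalues and positive trace, so its remaining eigenvalue is positive. In both cases, therefore,

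$$\eta\det\big(\eta A_\sigma(Z)\big)>0\quad\text{if $Z\neq\emptyset$ and $\sigma$ is constant on $Z$} \tag{2.1}$$

Let $r\ge2$, let $g$ be admissible, and let $J_k$ denote the Bessel function of order $k$. The Lévy–Khinchine formula (Berg and Forst 1975, Section 18), applied in a plane and averaged over rotations, gives

$$\eta g(t)=c_0+c_1t^2+\int_0^\infty\big(J_0(tu)-1\big)\,d\nu(u) \tag{2.2}$$

where $\nu$ is a positive measure on $(0,\infty)$ with $\int\min(1,u^2)\,d\nu<\infty$. We have $\nu\ne0$, since otherwise the matrices of planar sets would have bounded rank.

If $g$ is also analytic, there is a constant $C_0$ such that

$$\int u^{2k}\,d\nu(u)\le (C_0k)^{2k},\qquad k=2,3,\dots \tag{2.3}$$

To see this, extend $g$ evenly and write $J_0(tu)$ as the mean over $\varphi$ of $\cos(tu\cos\varphi)$. Take the central difference quotient of order $2k$ of 2.2 at $t=0$. Fatou's lemma gives $4^{-k}\int u^{2k}d\nu\le|g^{(2k)}(0)|$, and Cauchy's estimates give 2.3.

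We need three lemmas. The first shows that, for suitable large $j$, the measure $u^{2j}d\nu$ is concentrated near a single point.

**Lemma 1.** *Let $\nu$ be as above and satisfy 2.3. There is a constant $C_1$ with the following property. For every $\delta\in(0,1/10)$ there are arbitrarily large integers $j$, and numbers $u_j\in(0,C_1j]$, such that*

$$\int_{|V|>11\delta}e^{\delta j|V|}\,d\nu_j\le 2e^{-\delta^2j} \tag{2.4}$$

*Here $V=\log(u/u_j)$, and $\nu_j$ is the probability measure proportional to $u^{2j}d\nu(u)$.*

**Proof.** The function $M(s)=\log\int u^{2s}d\nu$ is smooth and convex for $s>1$, so $\ell=M'/2$ is nondecreasing. There are arbitrarily large $S_0$ with $\ell(S_0)\le\log(3C_0S_0)$. Otherwise integration would give $M(k)\ge 2k\log(3C_0k/e)-O(1)$, contrary to 2.3.

For such an $S_0$, let $S$ minimize $\ell(s)-2\log s$ on $[2,S_0]$. The minimum is at most $\log(3C_0/S_0)$, so $S\to\infty$ as $S_0\to\infty$. Moreover,

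$$\ell(S)\le\log(3C_0S),\qquad \ell(S)-\ell(s)\le2\log(S/s)\quad(2\le s\le S)$$

Put $j=\lfloor S/(1+\delta)\rfloor$ and $u_j=e^{\ell(j)}$. For large $S$ we have $u_j\le6C_0j$, and $\ell$ varies by at most $5\delta$ on $[(1-\delta)j,(1+\delta)j]$. Hence

$$\int e^{\pm2\delta jV}d\nu_j=\exp\big(M(j\pm\delta j)-M(j)\mp2\delta j\,\ell(j)\big)\le e^{10\delta^2j}$$

Since $e^{\delta j|V|}\le e^{-11\delta^2j}e^{2\delta j|V|}$ where $|V|>11\delta$, the lemma follows. ∎

**Lemma 2.** *Let $k\ge6$ be an integer.*

*(a) If $0<y\le k/2$, then $J_k(y)>0$, and the numbers $\gamma_n=2(n+1)J_{n+1}(y)/(yJ_n(y))$ satisfy*

$$1\le\gamma_k\le1+y^2/k^2,\qquad|\gamma_{k+1}-\gamma_k|\le2/k$$

*(b) If $0<y\le k/2$, then*

$$k-\frac{y^2}{k}\le\frac{yJ_k'(y)}{J_k(y)}\le k,\qquad \frac{(y/2)^k}{k!}\le J_k(y)\,e^{y^2/(2k)}$$

*(c) For all $y>0$, $\ \sum_{n\ge k}J_n(y)^2\le2(y/2)^{2k}/(k!)^2$.*

**Proof.** The classical facts used here are in Watson (1944). The first positive zero of $J_n$ exceeds $n$, which gives positivity. For $n\ge k$ put $\alpha_n=y^2/(4(n+1)(n+2))\le1/16$. The three-term recurrence reads $1/\gamma_n=1-\alpha_n\gamma_{n+1}$. The associated continued fraction converges to $\gamma_n$ (Watson 1944, Section 5.6), and its convergents lie in $[1,2]$. Thus $0\le\gamma_n-1=\alpha_n\gamma_n\gamma_{n+1}\le y^2/n^2$, and

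$$|\gamma_n-\gamma_{n+1}|=\gamma_n\gamma_{n+1}\,|\alpha_n\gamma_{n+1}-\alpha_{n+1}\gamma_{n+2}|\le\tfrac14|\gamma_{n+1}-\gamma_{n+2}|+\tfrac1k$$

Taking the supremum over $n\ge k$ proves (a).

The first part of (b) follows from (a) and $yJ_k'=kJ_k-yJ_{k+1}$. The second follows by integrating the logarithmic derivative of $y^{-k}J_k(y)$ from $0$.

If $y\le k$, part (c) follows from $|J_n(y)|\le(y/2)^n/n!$ by summing a geometric series. If $y>k$, the left side is at most $1$, while $(k/2)^k\ge k!$ for $k\geq6$. ∎

The third lemma produces a discrete measure on the circle with prescribed signs and prescribed lowest Fourier coefficients. It is a form of a construction of Clark (1972).

**Lemma 3.** *Let $P$ and $Q$ be complex polynomials of degree at most $N$ with no zeros in the closed unit disk. Let $0<T\le1$, let $j>3N$ be an integer, and put*

$$F(\zeta)=\frac{P(T/\zeta)}{Q(\zeta)}=\sum_{l\ge-N}F_l\,\zeta^l,\qquad 0<|\zeta|\le1$$

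*Then there are distinct points $\zeta_1,\dots,\zeta_{2j}$ on the unit circle and nonzero real numbers $\mu_1,\dots,\mu_{2j}$ such that $\zeta_n^jF(\zeta_n)$ is real and has the sign of $\mu_n$, and such that $\hat\mu_k=\sum_n\mu_n\zeta_n^{-k}$ satisfies*

$$\hat\mu_k=0\ \ (|k|<j-N),\qquad\hat\mu_{j+l}=F_l\ \ (-N\le l\le j),\qquad|\hat\mu_k|\le\max_{|\zeta|=1}|F|\ \ (k\in\mathbb Z)$$

**Proof.** For a rational function $f$ write $f^*(\zeta)=\overline{f(1/\bar\zeta)}$. Put $G=\zeta^jF$ and

$$B=\frac G{G^*}=\zeta^{2j}\,\frac{P(T/\zeta)\,\bar Q(1/\zeta)}{\bar P(T\zeta)\,Q(\zeta)}$$

where the bars on $P$ and $Q$ conjugate the coefficients. The function $B$ is holomorphic on the closed disk and vanishes at $0$ to order at least $2j-2N$. On the circle it has modulus one and winding number $2j$. It is therefore a Blaschke product of degree $2j$, and $\zeta B'/B>0$ on the circle. So $1-B$ has exactly $2j$ zeros $\zeta_n$, all simple and on the circle. At these points $G$ is real and nonzero. Define

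$$\mu_n=\frac{G(\zeta_n)}{\zeta_nB'(\zeta_n)}$$

This number has the sign of $G(\zeta_n)$.

The function $E=G/(1-B)$ has no poles in the open disk and vanishes at $0$. Since $E^*=-E$, it has no poles outside the closed disk and vanishes at infinity. Its partial fraction expansion is thus

$$E(\zeta)=\sum_n\frac{\mu_n}{1-\zeta/\zeta_n}=\sum_{k\ge0}\hat\mu_k\zeta^k,\qquad|\zeta|<1$$

Now $E-G$ vanishes at $0$ to order at least $3j-3N>2j$, and $\hat\mu_{-k}=\overline{\hat\mu_k}$. This gives the first two assertions about $\hat\mu_k$. The partial fraction expansion of $1/(1-B)$, evaluated at $0$, gives $\sum_n1/(\zeta_nB'(\zeta_n))=1$, and the third follows. ∎

**Theorem 1.** *Let $r\ge2$, let $\Omega\subset\mathbb R^r$ be open and connected, let $g$ be admissible and analytic, and let $\sigma:\Omega\to(0,\infty)$ be continuous. Then $A_\sigma(Z)$ is nonsingular for every finite $Z\subset\Omega$ if and only if $\sigma$ is constant.*

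*If $\sigma$ is not constant, there is an $m$ for which $\det A_\sigma(Z)$ takes both signs on the $m$-point subsets of $\Omega$.*

The idea is to put a rapidly oscillating vector on a small circle. On such vectors the transposed matrix acts approximately by evaluating a holomorphic function on a smaller closed curve, whose shape is set by the widths. When the widths vary, the function can be chosen so that its argument changes by about $\pi$ at every point. The matrix then reverses the sign of every entry, which forces principal minors of both signs.

**Proof.** Constant rules are covered by 2.1. Suppose that $\tau=\sigma^2$ is not constant. We choose first a small radius $\rho$ and then a large integer $j$. Constants denoted by $C$ or implied by $O(\cdot)$ depend on neither. The positive constants $c_\rho$ and $C_\rho$ may depend on $\rho$ but not on $j$.

*Step 1: the circle.* Since $\tau$ is not locally constant, $\Omega$ contains a segment at whose endpoints $\tau$ has different values. Identify a plane through this segment with $\mathbb C$. On a fixed compact neighborhood of the segment, $\tau$ lies between two positive constants.

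For small $\rho$, let $\tau_\rho(z)$ be the mean of $\tau$ over the planar disk with center $z$ and radius $\rho$. This function is continuously differentiable near the segment. Its gradient, viewed as a complex number, is

$$\frac1{\pi\rho}\int_0^{2\pi}\tau(z+\rho e^{i\theta})\,e^{i\theta}\,d\theta$$

Since $\tau_\rho\to\tau$ at the endpoints, the mean value theorem gives a point $z_0$ of the segment, depending on $\rho$, where this gradient has modulus at least $1/C$. Write $\tau(\theta)$ for $\tau(z_0+\rho e^{i\theta})$. Then

$$\hat\tau=\frac1{2\pi}\int_0^{2\pi}\tau(\theta)e^{-i\theta}d\theta\qquad\text{satisfies}\qquad|\hat\tau|\ge\rho/C$$

Put

$$\lambda=i\pi/\hat\tau,\qquad\beta(\theta)=\operatorname{Im}\big(\lambda\tau(\theta)e^{-i\theta}\big)-\pi$$

Then $\lambda=O(1/\rho)$. The function $\beta$ is continuous, is $O(1/\rho)$, and has mean zero.

*Step 2: the vector.* Approximate $\beta$ by a real trigonometric polynomial of mean zero. This gives a polynomial $h$ with $h(0)=0$ and $|\operatorname{Im}h(e^{i\theta})-\beta(\theta)|\le\rho$. Each coefficient of $h$ has modulus at most $2\max_\theta|\operatorname{Im}h(e^{i\theta})|$, so

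$$|h(\zeta)|\le C|\zeta|/\rho,\qquad|\zeta|\le1/2 \tag{2.5}$$

Using Taylor polynomials of high degree, choose polynomials $P$ and $Q$ with

$$P(w)=e^{\lambda w+O(\rho)}\quad\big(|w|\le1+2\max_\theta\tau(\theta)\big),\qquad Q(\zeta)=e^{-h(\zeta)+O(\rho)}\quad(|\zeta|\le1)$$

Let $N$ bound their degrees. None of these choices depends on $j$.

Put $\delta=\rho^{3/2}$, take $j$ and $u_j$ from Lemma 1, and let

$$T=\left(\frac{\rho u_j}{2j}\right)^2=O(\rho^2)$$

Let $F$, $\zeta_n=e^{i\theta_n}$ and $\mu_n$ be given by Lemma 3. From the form of $F$,

$$|F_l|\le C_\rho,\quad|\hat\mu_k|\le C_\rho\quad\text{for all $l$ and $k$},\qquad|F_{-l}|\le C_\rho T^l\quad(1\le l\le N) \tag{2.6}$$

Put $z_n=z_0+\rho\zeta_n$ for $1\le n\le2j$, and define

$$U_p=\eta\sum_{n=1}^{2j}\mu_n\,g\!\left(\frac{|z_n-z_p|}{\sigma(z_p)}\right),\qquad0\le p\le2j$$

Since $\hat\mu_0=0$, we have $U_0=0$. We will show that, for small $\rho$ and large $j$,

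$$\mu_pU_p<0,\qquad1\le p\le2j \tag{2.7}$$

Fix $p\ge1$ and write $\theta=\theta_p$. All estimates below are uniform in $p$. Neumann's addition formula states that $J_0(y|1-e^{i\varphi}|)=\sum_{k\in\mathbb Z}J_k(y)^2e^{ik\varphi}$. Since $\hat\mu_0=\hat\mu_{\pm1}=0$, the constant and quadratic terms in 2.2 contribute nothing to $U_p$. Hence

$$U_p=\int H\!\left(\frac{\rho u}{\sigma(z_p)}\right)d\nu(u),\qquad H(y)=2\operatorname{Re}\sum_{l\ge-N}\hat\mu_{j+l}\,J_{j+l}(y)^2e^{i(j+l)\theta} \tag{2.8}$$

The argument of $H$ is $y=y_0e^V$, where $y_0=\rho u_j/\sigma(z_p)\le C\rho j$. Put $\Lambda=J_j(y_0)^2$. By taking $\rho$ small and then $j$ large, we may assume that

$$e^{11\delta}\le2,\qquad y_0\le j/12,\qquad 1+2N+176\,y_0^2/j\le\delta j \tag{2.9}$$

*Step 3: the range $|V|\le11\delta$.* Here $y\le2y_0\le j/4$. Put $q=(J_{j+1}(y)/J_j(y))^2$. Lemma 2(a) gives

$$T/q=\tau(\theta)\big(1+O(\delta)\big),\qquad q=O(\rho^2) \tag{2.10}$$

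It also shows that, for each fixed $l\ge-N$, the quotient $J_{j+l}(y)^2/(q^lJ_j(y)^2)$ tends to $1$ as $j\to\infty$, uniformly in $y$. For $l\ge0$, both $q^l$ and $J_{j+l}(y)^2/J_j(y)^2$ are at most $4^{-l}$. For $l<0$, we have $|F_l|q^l\le C_\rho$ by 2.6 and 2.10. We may therefore compare the series term by term. With $\rho$ fixed and $j\to\infty$, this gives, uniformly in the present range,

$$\frac{H(y)}{J_j(y)^2}=2\operatorname{Re}\big(e^{ij\theta}F(qe^{i\theta})\big)+o(1) \tag{2.11}$$

At both $\zeta=e^{i\theta}$ and $\zeta=qe^{i\theta}$ we have $F(\zeta)=\exp(\lambda T/\zeta+h(\zeta)+O(\rho))$. At the first point, $\lambda T/\zeta=O(\rho)$. At the second, 2.5 and 2.10 give $h(\zeta)=O(\rho)$ and $\lambda T/\zeta=\lambda\tau(\theta)e^{-i\theta}+O(\delta/\rho)$. Thus, modulo $2\pi$,

$$\arg F(e^{i\theta})=\beta(\theta)+O(\rho),\qquad\arg F(qe^{i\theta})=\beta(\theta)+\pi+O(\rho^{1/2})$$

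Also $|F(qe^{i\theta})|\ge e^{-C/\rho}$.

Fix $\rho$ so small that the difference of these arguments is within $\pi/3$ of $\pi$. The number $e^{ij\theta}F(e^{i\theta})$ is real and has the sign of $\mu_p$. So for large $j$, 2.11 gives

$$\operatorname{sgn}(\mu_p)H(y)\le-c_\rho J_j(y)^2$$

By Lemma 2(b), $J_j(y)^2\ge\Lambda\exp(2jV-8y_0^2|V|/j)$. Together with 2.9, this yields

$$\operatorname{sgn}(\mu_p)H(y)\le-c_\rho\,\Lambda\, e^{2jV}e^{-\delta^2j/2},\qquad|V|\le11\delta \tag{2.12}$$

*Step 4: the remaining range.* We claim that for all $V$,

$$|H(y)|\le C_\rho\,\Lambda\, e^{2jV}e^{\delta j|V|} \tag{2.13}$$

Suppose first that $y\le j/4$. For $1\le l\le N$, Lemma 2(a) gives

$$T^lJ_{j-l}(y)^2\le T^l(2j/y)^{2l}J_j(y)^2=\tau(\theta)^le^{-2lV}J_j(y)^2$$

For $l\ge0$ it gives $J_{j+l}(y)^2\le4^{-l}J_j(y)^2$. By 2.6, therefore, $|H(y)|\le C_\rho e^{2N|V|}J_j(y)^2$. Lemma 2(b), applied separately for $V\geq0$ and $V<0$, gives $J_j(y)^2\le\Lambda\exp(2jV+2y_0^2|V|/j)$. Now 2.9 implies 2.13.

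Suppose next that $y>j/4$, so that $V>1$. By 2.6 and parts (c) and (b) of Lemma 2,

$$|H(y)|\le C_\rho\frac{(y/2)^{2(j-N)}}{((j-N)!)^2}\le C_\rho\,64^N\,\frac{(y/2)^{2j}}{(j!)^2}\le C_\rho\,64^N\Lambda\, e^{2jV}e^{y_0^2/j}$$

Again 2.9 implies 2.13.

Insert 2.12 and 2.13 in 2.8. By 2.4, the set $|V|\le11\delta$ has $\nu_j$-measure at least $1/2$ for large $j$, and

$$\frac{\operatorname{sgn}(\mu_p)\,U_p}{\Lambda\int e^{2jV}d\nu}\le-\frac{c_\rho}2e^{-\delta^2j/2}+2C_\rho e^{-\delta^2j}$$

The right side is negative for large $j$. This proves 2.7.

*Step 5: the determinant.* Let $Z=\{z_0,\dots,z_{2j}\}$. Put $\mu_0=0$, $d_0=0$, and $d_p=-U_p/\mu_p>0$ for $p\ge1$. The nonzero row vector $(\mu_0,\dots,\mu_{2j})$ annihilates $\eta A_\sigma(Z)+\operatorname{diag}(d_p)$. Expanding the determinant in principal minors gives

$$0=\sum_{z_0\in Y\subset Z}\det\big(\eta A_\sigma(Y)\big)\prod_{z_p\notin Y}d_p$$

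The term $Y=\{z_0\}$ has sign $\eta$. Hence some $Y$ satisfies $\eta\det(\eta A_\sigma(Y))<0$. Let $m$ be its size.

Choose a value strictly between the values of $\sigma$ at the ends of the segment in Step 1. Since $r\ge2$, these ends are joined in $\Omega$ by infinitely many otherwise disjoint arcs, so the value is taken at infinitely many points. By 2.1, any $m$ of these points give a determinant of sign opposite to that of $Y$.

Finally, the space of $m$-tuples of distinct points of $\Omega$ is connected. Indeed, the points can be moved one at a time, because a finite set does not disconnect $\Omega$. The determinant is continuous on this space, so it vanishes somewhere. ∎

The theorem has a direct consequence for classification.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\sigma$ is not constant, there are distinct points $z_n\in\Omega$ and labels $y_n=\pm1$ such that no network 1.1 with centroids $z_n$ and widths $\sigma(z_n)$ satisfies $y_n\Phi(z_n)>0$ for all $n$.*

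**Proof.** Let $\mu\ne0$ be a left null vector of a singular $A_\sigma(Z)$, and put $y_n=\operatorname{sgn}\mu_n$ wherever $\mu_n\ne0$. Every such network satisfies $\sum_n\mu_n\Phi(z_n)=0$. ∎

Choosing the centroids at random does not remove the difficulty. Let $I_Zf$ be the network with centroids $Z$ that interpolates $f$ on $Z$. Let $\|I_Zf\|$ be its supremum norm on $\Omega$, taken to be infinite if $A_\sigma(Z)$ is singular.

**Corollary 2.** *Let $g(t)=e^{-t^2}$ and $r\ge2$. Let $\Omega$ be bounded, open and connected, and let $\sigma$ be a nonconstant locally Lipschitz width rule. There are an integer $m$ and a band-limited Schwartz function $f$ such that $\mathbb E\|I_Zf\|=\infty$ when $Z$ consists of $m$ independent uniform points of $\Omega$. For the same $f$ and any constant width, $\|I_Zf\|$ is bounded over all finite $Z$.*

**Proof.** Take $m$ from Theorem 1. Let $\psi$ be a real band-limited Schwartz function that is positive on $\overline\Omega$, and put $f_\alpha=x^\alpha\psi$ for multi-indices with $|\alpha|<m$. Each $f_\alpha$ lies in the reproducing kernel Hilbert space of every gaussian. For a constant width, $I_Z$ is an orthogonal projection in that space, which proves the last assertion.

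For the first assertion we may assume that the singular $m$-tuples form a null set. By Theorem 1 and connectedness, some ball in the space of $m$-tuples of distinct points then contains both signs of the determinant. So there is an open family of parallel segments in that ball, each containing a singular tuple $Z^0$.

Let $\mu\neq0$ be a left null vector at $Z^0$. Polynomials of degree less than $m$ interpolate arbitrary data at $m$ points, so $\mu^T(f_\alpha|_{Z^0})\ne0$ for some $\alpha$. For nonsingular $Z$ near $Z^0$, the weight vector $w$ of $I_Zf_\alpha$ satisfies

$$0<c\le\big|\mu^T(f_\alpha|_Z)\big|=\big|\mu^T\big(A_\sigma(Z)-A_\sigma(Z^0)\big)w\big|\le C\,|Z-Z^0|\,|w|$$

Gaussians with distinct centroids are linearly independent on every open set, whatever their widths. Hence $\|I_Zf_\alpha\|\ge c'/|Z-Z^0|$ near $Z^0$, for some $c'>0$. Thus $\sum_\alpha\|I_Zf_\alpha\|$ has infinite integral over each segment. By Tonelli's theorem, one of the finitely many terms has infinite expectation. ∎

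We turn to widths that are chosen freely at each node. Here neither smoothness nor admissibility is needed, and the two kinds of node may have unrelated activation functions.

**Theorem 2.** *Let $r\ge2$ and let $g_1,g_2:[0,2R)\to\mathbb R$ be continuous. Suppose that the matrix $[g_{c(p)}(|z_n-z_p|)]_{n,p=1}^m$ is nonsingular for all $m\ge2$, all distinct points in an open ball of radius $R$ in $\mathbb R^r$, and all choices $c(p)\in\{1,2\}$. Then $g_1$ is a nonzero constant multiple of $g_2$.*

**Proof.** Identify a plane through the center of the ball with $\mathbb C$, with the center at $0$. For an integer $j\ge0$, for $a=1,2$, and for $s,t\in(0,R)$, put

$$k_a(s,t)=\frac1{2\pi}\int_0^{2\pi}g_a(|s-te^{i\varphi}|)\cos j\varphi\,d\varphi,\qquad\kappa_a(s)=k_a(s,s)$$

*Step 1: two polygons.* Place nodes of the first kind at $se^{2\pi in/N}$ and nodes of the second kind at $te^{\pi i(2n+1)/N}$, for $0\le n<N$. These points are distinct even when $s=t$.

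Consider the two vectors that equal $e^{ij\arg z}$ on one polygon and zero on the other. By rotational symmetry, they span an invariant subspace of the interpolation matrix. By reflection symmetry, the restriction to this subspace is a real $2\times2$ matrix. Its determinant is continuous and nonzero on $(0,R)^2$, so it has constant sign. After division by $N$, its entries are Riemann sums for the integrals $k_a$. Letting $N\to\infty$, we find that

$$d(s,t)=\kappa_1(s)\kappa_2(t)-k_1(s,t)k_2(s,t)$$

does not take both signs.

*Step 2: nearby radii.* We show that, locally uniformly in $s\in(0,R)$,

$$k_a(s-h,s+h)=\kappa_a(s)+o(|h|),\qquad h\to0 \tag{2.14}$$

Let $T_j$ be the Chebyshev polynomial. The substitution $v^2=h^2+(s^2-h^2)\sin^2(\varphi/2)$ gives

$$k_a(s-h,s+h)=\frac2\pi\int_{|h|}^s g_a(2v)\,T_j\!\left(1-2\,\frac{v^2-h^2}{s^2-h^2}\right)\frac{v\,dv}{\sqrt{(v^2-h^2)(s^2-v^2)}} \tag{2.15}$$

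The measure against which $g_aT_j$ is integrated has mass one. Replacing the argument of $T_j$ by $1-2v^2/s^2$ changes the integral by $O(h^2)$. Put

$$f(v)=g_a(2v)\,T_j(1-2v^2/s^2)-g_a(0),\qquad\omega(b)=\frac{b\,1_{\{b>1\}}}{\sqrt{b^2-1}}-1$$

Then

$$k_a(s-h,s+h)-\kappa_a(s)=\frac2\pi\int_0^s\frac{f(v)\,\omega(v/|h|)}{\sqrt{s^2-v^2}}\,dv+O(h^2)$$

The function $\omega$ is integrable on $(0,\infty)$ and is $O(b^{-2})$ at infinity. The range $v>s/2$ therefore contributes $O(h^2)$. In the range $v\le s/2$, substitute $v=|h|b$. Since $f(v)\to0$ as $v\to0$, locally uniformly in $s$, dominated convergence shows that this range contributes $o(|h|)$. This proves 2.14.

*Step 3: the ratio $\kappa_1/\kappa_2$.* Suppose that $\kappa_1\kappa_2\ne0$ on $[s',s'']\subset(0,R)$, and put $L_a=\log|\kappa_a|$. By 2.14, uniformly on this interval,

$$\frac{\kappa_1(s-h)\,\kappa_2(s+h)}{\kappa_1(s)\,\kappa_2(s)}=1+\frac{d(s-h,s+h)}{\kappa_1(s)\,\kappa_2(s)}+o(|h|)$$

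By Step 1 there is a sign $\epsilon$, independent of $s$ and $h$, such that

$$\epsilon\,\big[L_1(s-h)-L_1(s)+L_2(s+h)-L_2(s)\big]\ge-o(|h|)$$

Integrate over $[s',s'']$, divide by $|h|$, and let $h\to0$ from each side. The two limits show that $L_2-L_1$ has the same value at $s'$ and $s''$. Hence $\kappa_1/\kappa_2$ is constant on every interval where $\kappa_1\kappa_2\neq0$.

*Step 4: inversion.* Suppose that $\kappa_1=c\kappa_2$ on $(s_0,s_1)$, and put $D(v)=g_1(2v)-cg_2(2v)$. Suppose also that either $s_0=0$ and $j=0$, or $s_0>0$ and $D=0$ on $[0,s_0]$. We claim that $D=0$ on $[0,s_1)$.

By 2.15 with $h=0$,

$$\int_{s_0}^s\frac{D(v)\,T_j(1-2v^2/s^2)}{\sqrt{s^2-v^2}}\,dv=0,\qquad s_0<s<s_1$$

For $s_0<t<s_1$, multiply by $s/\sqrt{t^2-s^2}$ and integrate over $s_0<s<t$. This gives $\int_{s_0}^tD(v)W(t,v)\,dv=0$, where

$$W(t,v)=\int_0^{\pi/2}T_j\!\left(1-\frac{2v^2}{v^2\cos^2\varphi+t^2\sin^2\varphi}\right)d\varphi$$

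The function $W$ is smooth for $t,v>0$ and is constant when $j=0$. Also $W(t,t)=(-1)^j\pi/2$. Differentiation in $t$ and Gronwall's inequality prove the claim.

*Step 5: conclusion.* Take $j=0$. Each $\kappa_a$ is nonzero on some interval $(0,s_1)$. If $g_a(0)\ne0$, this follows from continuity. If $g_a(0)=0$, the two-point matrices show that $g_a$ has no zero in $(0,2R)$, and so has constant sign there. Steps 3 and 4 now give $c\ne0$ with $g_1=cg_2$ near $0$.

Let $s_0\le R$ be maximal such that $g_1=cg_2$ on $[0,2s_0)$, and suppose that $s_0<R$. The even continuous function $\varphi\mapsto g_2(s_0|1-e^{i\varphi}|)$ is not identically zero. So for some $j$ we have $\kappa_1(s_0)=c\kappa_2(s_0)\ne0$. With this $j$, Steps 3 and 4 extend the identity $g_1=cg_2$ beyond $2s_0$, a contradiction. ∎

**Corollary 3.** *Let $r\ge2$, let $g$ be continuous with $g(0)\ne0$, and let $0<\sigma'<\sigma''$. Every open ball in $\mathbb R^r$ contains distinct points for which the matrix 1.2 is singular for some choice of the $\sigma_p$ from $\{\sigma',\sigma''\}$.*

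**Proof.** Otherwise Theorem 2 gives $g(t/\sigma')=c\,g(t/\sigma'')$ near $0$. Setting $t=0$ gives $c=1$. Iterating $g(t)=g(t\sigma'/\sigma'')$ shows that $g$ is constant near $0$, and two nearby points then give a singular matrix. ∎

Some condition such as $g(0)\ne0$ is needed here. For $g(t)=t$, a change of width only rescales a column.

The last result shows that analyticity in Theorem 1 cannot be replaced by any finite degree of smoothness. For $s>r/2$, the Matérn activation function is defined by

$$g(|x|)=\int_{\mathbb R^r}(1+|\xi|^2)^{-s}e^{ix\cdot\xi}\,d\xi$$

It satisfies (P), and its kernel has any prescribed finite number of derivatives when $s$ is large. For $s=(r+1)/2$ it is a multiple of $e^{-t}$.

**Theorem 3.** *Let $g$ be the Matérn function with parameter $s>r/2$. Let $b(z)=\int e^{iz\cdot\omega}d\chi(\omega)$ be real valued, where $\chi$ is a complex measure with*

$$\varepsilon=\int(1+|\omega|)^s\,d|\chi|(\omega)<1-2^{-1/s}$$

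*Then, for the width rule $\sigma=(1+b)^{-1/2}$, the matrix $A_\sigma(Z)$ is nonsingular for every finite $Z\subset\mathbb R^r$.*

**Proof.** Multiply column $p$ by $\sigma(z_p)^{2s-r}$. The resulting matrix $\tilde A$ has entries

$$\tilde A_{np}=\int\big(1+|\xi|^2+b(z_p)\big)^{-s}e^{i(z_n-z_p)\cdot\xi}\,d\xi$$

For $w\in\mathbb R^m$ put $\hat w(\xi)=\sum_nw_ne^{-iz_n\cdot\xi}$, and define a norm by $\|w\|^2=\int|\hat w|^2(1+|\xi|^2)^{-s}d\xi$. Let $bw$ be the vector with entries $b(z_n)w_n$, so that $\widehat{bw}=\hat w*\chi$. Minkowski's inequality and the bound $1+|\xi|^2\le(1+|\omega|)^2(1+|\xi+\omega|^2)$ give $\|bw\|\le\varepsilon\|w\|$. By the binomial series and the Cauchy–Schwarz inequality,

$$w^T\tilde Aw=\sum_{k\ge0}\binom{-s}{k}\int\overline{\hat w}\;\widehat{b^kw}\;(1+|\xi|^2)^{-s-k}d\xi\ \ge\ \big(2-(1-\varepsilon)^{-s}\big)\|w\|^2$$

This is positive for $w\ne0$. ∎

## 3 Conclusions and Discussion

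Park and Sandberg (1991) showed that a common smoothing factor is sufficient for universal approximation. Section 2 shows that it is necessary for guaranteed interpolation in dimension at least two, in two senses. For admissible analytic kernels, no other continuous width rule on a connected open set will do. For continuous radial kernels with $g(0)\ne0$, no two distinct widths can be mixed freely.

It has long been understood that unequal widths put nonsingularity at risk. The closest earlier work known to us is that of Bozzini *et al.* (2004), who give sufficient conditions for solvability with different scales and shapes by a perturbation argument at a given set of points. By continuity, each fixed set of points tolerates some variation of the widths. Theorem 1 shows that, for admissible analytic kernels, no fixed continuous variation is tolerated by all sets. Kuruc *et al.* (2026) study invertibility for a particular data-dependent adjustment of the widths. The variably scaled kernels of Bozzini *et al.* (2015) keep positive definiteness by treating the scale as an extra coordinate. Their basis functions are not of the form used in 1.1, and Theorem 1 explains why such a departure is needed. For the related unsymmetric collocation matrices, Hon and Schaback (2001) found singular examples numerically, and Sommariva and Vianello (2024) proved almost sure nonsingularity at random points. Corollary 2 shows that, in our setting, almost sure nonsingularity would not give a finite mean error.

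Several ingredients of the proofs are borrowed. Moving points continuously to force a determinant through zero goes back to Mairhuber (1956). The link between sign reversal and principal minors is that of Fiedler and Pták (1962). Lemma 1 is a selection argument of the kind used for Pólya peaks. Baxter (1991) reduced a configuration of two symmetric orbits to a $2\times2$ determinant in order to find singular $p$-norm distance matrices, and Step 4 of Theorem 2 is the classical inversion of an Abel equation. The steps we believe to be new are the reversal of phase in Theorem 1 and the comparison of two nearby polygons in Theorem 2.

The restriction $r\ge2$ is needed in both theorems. On $(0,\infty)$, the gaussian with $\sigma(z)=\sqrt z$ gives the entries $e^{2z_n}e^{-z_p}e^{-z_n^2/z_p}$. This matrix is always nonsingular, because real exponentials with distinct exponents form a Chebyshev system. For Theorem 2, take $g(t)=1+t$, points $z_1<\dots<z_m$ with $m\geq2$, and arbitrary widths. After its columns are rescaled, 1.2 becomes $[\,|z_n-z_p|+\sigma_p]$. Its determinant is the nonzero determinant of $[\,|z_n-z_p|\,]$ multiplied by $1+(\sigma_1+\sigma_m)/(z_m-z_1)$.

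Our results concern guarantees, and they do not say that typical configurations are singular. The proof of Theorem 1 gives no useful bound on the number of points. That theorem also does not cover widths computed from the whole data set, such as nearest-neighbor widths. Non-Euclidean norms, and kernels that are infinitely differentiable but not analytic, are left open.
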